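# Short sequences of corrector steps from the central path to a solution of a monotone linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Potra has proposed a corrector line search that may pass outside the wide neighborhood of the central path, provided that the accepted point lies inside. We ask how few first order corrector steps can solve a monotone linear complementarity problem of dimension $n$ under this convention. From every point of the central path there is a sequence of at most $n^2-n+1$ steps that ends at an exact solution. Its centering parameters lie in $(0,1)$, its duality gaps decrease, and its intermediate points are arbitrarily close to the central path. The data may be any real numbers and the problem may be degenerate. Only the last step-length exceeds 2. If none may exceed 2, known linear programs require $2^{\Omega(n)}$ steps. Under a generic rank condition $2n-1$ steps suffice, and $n/2$ can be necessary. For integer data of bit-length $L$, the normalized gap can be reduced from at most $2^L$ to $2^{-L}$ in $O(n^4+\log L)$ steps, starting anywhere in a fixed wide neighborhood. The upper bounds are existence results, since the parameters of the steps are chosen with knowledge of the end point.

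**Key words.** linear complementarity problem, interior-point method, wide neighborhood, line search, finite termination, controllability

## 1. Introduction

The basic step of a primal-dual interior point method depends on two numbers. The centering parameter $\gamma$ selects the point of the central path at which the Newton direction is aimed, and the step-length $\theta$ says how far that direction is followed [9, 10]. Path-following methods choose them so that the iterates remain in a neighborhood of the central path. For linear programming (LP) and monotone linear complementarity problems (LCP) of dimension $n$ and bit-length $L$, this leads to $O(\sqrt nL)$ iterations [8, 10]. An exact solution is normally obtained by an operation of a different kind, such as a projection on an estimated optimal face [18] or a layered least squares step [17]. If the LCP is degenerate, that is, if it has no strictly complementary solution, a large class of first order methods converges at best linearly [11]. Higher order directions restore superlinear convergence [13, 15].

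Lower bounds describe what no choice of the parameters can achieve. Todd and Ye [16] showed that long-step methods may need $\Omega(n^{1/3})$ iterations to reduce the duality gap by a constant factor. Allamigeon, Benchimol, Gaubert and Joswig [2] constructed linear programs on which a polygonal line needs exponentially many segments to traverse the wide neighborhood. This was extended to all self-concordant barriers in [4]. Allamigeon, Dadush, Loho, Natura and Végh [3] gave a method for LP, using additional search directions, that matches the least number of segments up to a polynomial factor. It takes $O(2^nn^{1.5}\log n)$ iterations. Thus the worst case is exponential in $n$ when whole segments must stay in the neighborhood.

The second corrector-predictor algorithm of Potra [13, Section 6] does not impose this requirement. Potra notes that the acceptable step-lengths of a corrector may form several disjoint intervals, which he expects for correctors of high order. He proposes to search beyond the first interval, with $1/(1-\gamma)$ as the upper limit for $\theta$. Only the point finally accepted has to be in the neighborhood. This suggests a question that, to our knowledge, has not been considered. *If only the iterates must lie in the neighborhood, how many corrector steps separate a starting point from a solution?*

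We show that the answer is polynomial in $n$ for starting points on the central path, even with first order correctors. For every monotone problem, at most $n^2-n+1$ steps lead from any central point to an exact solution, or to any prescribed central point with a smaller gap. All steps have $0<\gamma<1$ and decrease the gap, and all but the last have $\theta$ as close to 1 as we wish. On the programs of [2], exponentially many steps are needed if the last step-length is also required to be at most 2.

Under a rank condition that holds for almost all monotone LCPs, the bound improves to $2n-1$. Some problems satisfying this condition need at least $n/2$ steps. For LP, a central starting point is supplied by the self-dual embedding [19]. For an arbitrary starting point in the wide neighborhood we prove a weaker statement: with integer data, $O(n^4+\log L)$ steps reduce the normalized gap from at most $2^L$ to $2^{-L}$.

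These results do not provide an algorithm. The parameters depend on the point to be reached, and we give no bound on $1/(1-\gamma)$ or on the last step-length in terms of $n$. In particular, our sequences are not runs of the algorithms of [13], which keep $\gamma$ in a fixed compact subinterval of $(0,1)$ and interleave predictors. The results stand to interior point methods as diameter bounds stand to the simplex method, or as circuit diameter bounds [6, 12] stand to augmentation methods. They show that the form of the Newton direction, the centrality of the iterates and the monotonicity of the gap cannot by themselves yield a superquadratic lower bound from a central starting point.

The proof has two parts. First, a secant of the central path, slightly extended, is itself a corrector direction. Hence arbitrarily near every central point there are points from which one step reaches a solution. Second, the quadratic errors of almost full Newton steps can be used to steer the iterates exactly to such a point. Here we borrow two ideas from control theory. One is that the Zariski closures of the reachable sets of a polynomial system stabilize [14]. The other is that large inputs, passed through a polynomial term, produce new directions of motion [1, 7]. A direct recursive use of the second idea doubles the number of steps with each new direction. We avoid this by postponing the removal of the unwanted displacements.

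We use the notation of [13]. Products, quotients and inequalities of vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. We write $z=\lceil x,s\rfloor$ for the concatenation of $x,s\in\mathbb R^n$, and $\mu(z)=x^Ts/n$. Finally, $P=I-ee^T/n$ is the orthogonal projection on $\mathcal E=\{h\in\mathbb R^n: e^Th=0\}$.

## 2. The horizontal linear complementarity problem

Let $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The horizontal linear complementarity problem (HLCP) is

$$xs=0,\qquad Qx+Rs=b,\qquad x,s\ge0. \tag{1}$$

It is *monotone* if $Qu+Rv=0$ implies $u^Tv\ge0$, and *skew-symmetric* if $Qu+Rv=0$ implies $u^Tv=0$. Convex quadratic programs give monotone problems, and linear programs give skew-symmetric ones. Let $\mathcal F$ be the set of nonnegative $z$ with $Qx+Rs=b$, let $\mathcal F^0$ be the set of its positive points, and let $\mathcal F^*$ be the solution set. We always assume that (1) is monotone and that $\mathcal F^0\ne\emptyset$.

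Monotonicity, applied to $z-z'$, gives

$$0\le s^Tx'+x^Ts'\le n\big(\mu(z)+\mu(z')\big),\qquad z,z'\in\mathcal F. \tag{2}$$

The right inequality is an equality in the skew-symmetric case.

For each $\tau>0$ there is a unique $z_\tau\in\mathcal F^0$ with $x_\tau s_\tau=\tau e$ (see [8] and [13, Section 2]). These points form the central path $\mathcal C$. Every point $z'$ of its closure $\overline{\mathcal C}$ is feasible and satisfies $x's'=\mu(z')e$. By (2), $z_\tau$ stays bounded as $\tau\downarrow0$, so $\overline{\mathcal C}$ contains a solution of (1). For $0<\beta<1$ the wide neighborhood is

$$\mathcal D(\beta)=\mathcal N_\infty^-(1-\beta)=\{z\in\mathcal F^0:\ xs\ge\beta\mu(z)e\}.$$

For $z\in\mathcal F^0$ and $r\in\mathbb R^n$ consider the system

$$su+xv=r,\qquad Qu+Rv=0. \tag{3}$$

If $r=0$, then $0\le u^Tv=-\sum_i s_iu_i^2/x_i$, so $u=v=0$. Therefore (3) always has a unique solution, and we put

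$$w_z(r)=\lceil u,v\rfloor,\qquad q_z(r)=uv.$$

The map $w_z$ is linear and $q_z$ is homogeneous quadratic. Both depend continuously on $z$.

## 3. Corrector steps of arbitrary length

The *step* with parameters $(\gamma,\theta)$ from a point $z\in\mathcal F^0$ with $\mu=\mu(z)$ produces

$$z^+=z+\theta\,w_z(\gamma\mu e-xs). \tag{4}$$

This is the usual primal-dual Newton step. For $0<\gamma<1$ it is the corrector of order $m_c=1$ of [13]. From (3),

$$x^+s^+=(1-\theta)xs+\theta\gamma\mu e+\theta^2q_z(\gamma\mu e-xs). \tag{5}$$

Since the solution of (3) is unique, a point $z'\in\mathcal F$ equals $z^+$ if and only if

$$sx'+xs'=(2-\theta)xs+\theta\gamma\mu e. \tag{6}$$

We first show that a step of length at most 2 cannot leave the neighborhood and return to it.

**Proposition 1.** *Suppose that a step with $\gamma\ge0$ and $0<\theta\le2$ leads from $z\in\mathcal D(\beta)$ to $z'\in\mathcal D(\beta)\cup\mathcal F^*$. Then $(1-t)z+tz'\in\mathcal D(\beta)$ for $0\le t<1$.*

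*Proof.* The point is in $\mathcal F^0$, and its vector of products is

$$(1-t)^2xs+t(1-t)(sx'+xs')+t^2x's'.$$

By (6), this is a nonnegative combination of $xs$, $e$ and $x's'$. All three belong to the convex cone $\{p: p\ge\beta(e^Tp/n)e\}$. ∎

The next lemma says when a longer step reaches a given point.

**Lemma 1.** *Let $z\in\mathcal F^0$ and $z'\in\mathcal F$, with $\mu'=\mu(z')<\mu=\mu(z)$. Suppose that*

$$P\big(xs+\delta(sx'+xs')\big)=0 \tag{7}$$

*for some $\delta>0$. Then a step with $\theta=2+1/\delta$ and some $\gamma\in(0,1)$ leads from $z$ to $z'$. If (1) is skew-symmetric, then $\theta(1-\gamma)=1-\mu'/\mu$.*

*Proof.* By (7), the vector $sx'+xs'+(\theta-2)xs$ is a multiple of $e$. Writing it as $\theta\gamma\mu e$ defines $\gamma$ and gives (6). Averaging the components of (6) and using (2), we get

$$\theta(1-\gamma)\mu=2\mu-\frac{s^Tx'+x^Ts'}{n}\in[\mu-\mu',\,2\mu].$$

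The left end is attained in the skew-symmetric case. Since $\theta>2$ and $\mu'<\mu$, it follows that $0<\gamma<1$. ∎

Points satisfying (7) are found on the secants of the central path.

**Proposition 2.** *Let $z'\in\overline{\mathcal C}$, $\tau>\mu'=\mu(z')$ and $0<\delta\le(1-\beta)/(2n)$. Then $z=z_\tau+\delta(z_\tau-z')$ belongs to $\mathcal D(\beta)$, and a step with $\theta=2+1/\delta$ and some $\gamma\in(0,1)$ leads from $z$ to $z'$.*

*Proof.* Put $\omega=s_\tau x'+x_\tau s'$. By (2), $0\le\omega\le2n\tau e$. Hence $s_\tau x\ge(1+\delta-2n\delta)\tau e>0$, and likewise $x_\tau s>0$, so $z\in\mathcal F^0$. With $\nu=(1+\delta)^2\tau+\delta^2\mu'$ we have

$$xs=\nu e-\delta(1+\delta)\omega.$$

Therefore $\beta\nu e\le xs\le\nu e$, which gives $z\in\mathcal D(\beta)$. The same identity and (2) give $\mu(z)\ge(1+\delta)\tau-\delta\mu'>\mu'$. Finally, $z+\delta z'=(1+\delta)z_\tau$ implies

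$$xs+\delta(sx'+xs')=\big((1+\delta)^2\tau-\delta^2\mu'\big)e,$$

so Lemma 1 applies. ∎

For example, take the constraints $x_1+x_2=2$ and $s_1-s_2=4/3$. The step with $\gamma=3/4$ and $\theta=4$ from $\lceil(3/4,5/4),(7/3,1)\rfloor$ passes through the central point $\lceil(1/2,3/2),(2,2/3)\rfloor$ and ends at the solution $\lceil(0,2),(4/3,0)\rfloor$.

For a given $z'$, the points of Proposition 2 form a two-parameter family in the $n$-dimensional set $\mathcal F^0$. The difficulty is to hit this family exactly, in a number of steps that does not depend on the data.

## 4. A quadratic control system

In this section $q:\mathbb R^n\to\mathbb R^n$ is any homogeneous quadratic map, and $B$ is the symmetric bilinear map with $q(d)=B(d,d)$. For $\sigma\in\{-1,1\}$ and real $\lambda,\kappa$, define maps of $\mathcal E$ into itself by

$$G_{\sigma,\lambda,\kappa}(h)=\sigma h+\lambda Pq(h+\kappa e). \tag{8}$$

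We will see in Section 5 that for $\lambda,\kappa>0$ they are scaling limits of the steps (4). They satisfy

$$G_{\sigma,\lambda/M,M\kappa}(h)=M\,G_{\sigma,\lambda,\kappa}(h/M)\quad(M\ne0),\qquad G_{-1,\lambda,\kappa}=-G_{1,-\lambda,\kappa}. \tag{9}$$

Let $\mathcal R_j$ be the set of points obtained from $0$ by applying $j$ maps $G_{1,\lambda,\kappa}$ with arbitrary real parameters. Taking $\lambda=0$ shows that $\mathcal R_j\subset\mathcal R_{j+1}$. By (9) with $M=-1$, we have $-\mathcal R_j=\mathcal R_j$. The second identity in (9) then shows that $\mathcal R=\bigcup_j\mathcal R_j$ is invariant under all the maps (8).

**Lemma 2.** *If a subspace $V\subset\mathcal E$ of dimension $j-1$ contains $\mathcal R_j$, then it contains $\mathcal R$.*

*Proof.* Let $J_i$ and $J_V$ be the ideals of real polynomials on $\mathcal E$ that vanish on $\mathcal R_i$ and on $V$, respectively. Each $J_i$ is prime, because $\mathcal R_i$ is the image of $\mathbb R^{2i}$ under a polynomial map. We have

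$$J_0\supset J_1\supset\dots\supset J_j\supset J_V.$$

The quotient by $J_V$ is a polynomial ring in $j-1$ variables, in which a chain of prime ideals has at most $j-1$ strict inclusions. Hence $J_i=J_{i+1}$ for some $i<j$. Each ideal determines the next one by the rule

$$J_{l+1}=\{\varphi:\ \varphi\circ G_{1,\lambda,\kappa}\in J_l\ \text{ for all }\lambda,\kappa\}.$$

It follows that $J_l=J_i\supset J_V$ for all $l\ge i$. Thus every linear function vanishing on $V$ vanishes on $\mathcal R$. ∎

A *program* of length $N$ over a compact set $Y$ is a family of maps

$$\Psi_y=G_{\sigma_{N-1},\lambda_{N-1}(y),\kappa_{N-1}(y)}\circ\dots\circ G_{\sigma_0,\lambda_0(y),\kappa_0(y)},\qquad y\in Y,$$

in which the signs $\sigma_k$ are fixed and the functions $\lambda_k,\kappa_k$ are continuous and positive. The program of length 0 is the identity.

We call a subspace $V\subset\mathcal E$ *translatable in $N$ steps* if, for all compact sets $K\subset\mathcal E$ and $Y\subset V$ and every $\varepsilon>0$, there is a program over $Y$ of length at most $N$ such that

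$$\|\Psi_y(h)-h-y\|\le\varepsilon,\qquad h\in K,\ y\in Y.$$

The point of the following lemma is that the program for $V$ is used only once.

**Lemma 3.** *Suppose that $V$ is translatable in $N$ steps and does not contain $\mathcal R_j$. Then some subspace $V'\supset V$ of dimension $\dim V+1$ is translatable in $N+2j$ steps.*

*Proof.* **The new direction.** For $\pi=(\lambda_1,\kappa_1,\dots,\lambda_j,\kappa_j)\in\mathbb R^{2j}$ put

$$\Gamma_\pi=G_{1,\lambda_j,\kappa_j}\circ\dots\circ G_{1,\lambda_2,\kappa_2}\circ G_{-1,\lambda_1,\kappa_1},\qquad E(\pi)=\Gamma_\pi(0).$$

Then $\Gamma_\pi(h)$ is polynomial in $(\pi,h)$, and $\Gamma_0(h)=-h$. The first sign has no effect at $h=0$, so the image of $E$ is $\mathcal R_j$.

Let $\Pi$ be the orthogonal projection on $V^\perp$. The polynomial map $\Pi E$ vanishes at $0$. It is not identically zero, so it does not vanish identically on any nonempty open set. Choose positive vectors $\pi_i\to0$ with $\Pi E(\pi_i)\ne0$, and put $M_i=1/\|\Pi E(\pi_i)\|$. Then $M_i\to\infty$. After passing to a subsequence, $M_i\Pi E(\pi_i)$ converges to a unit vector $f\in\mathcal E\cap V^\perp$. Define

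$$V'=V+\mathbb Rf,\qquad v_i=M_i(I-\Pi)E(\pi_i)\in V.$$

The vectors $v_i$ need not be bounded.

For $c>0$ let $H_{i,c}(h)=cM_i\,\Gamma_{\pi_i}\big(h/(cM_i)\big)$. By (9), this is a composition of $j$ maps (8) whose parameters $\lambda,\kappa$ are positive and continuous in $c$. Writing $\Gamma'_\pi$ for the Jacobian with respect to $h$, we have

$$H_{i,c}(h)=cM_iE(\pi_i)+\int_0^1\Gamma_{\pi_i}'\Big(\frac{th}{cM_i}\Big)h\,dt.$$

The Jacobian in the integral tends to $\Gamma_0'(0)=-I$. Therefore

$$H_{i,c}(h)=-h+c(f+v_i)+o(1)\qquad(i\to\infty), \tag{10}$$

uniformly for $h$ in a compact subset of $\mathcal E$ and $c$ in a compact subset of $(0,\infty)$.

**The new program.** Let $K$, $Y\subset V'$ and $\varepsilon$ be given. Write $y=\alpha(y)f+v(y)$ with $v(y)\in V$, and fix $c>\max_Y|\alpha|$.

First choose $i$ so that the error in (10) for $H_{i,c}$ is at most $\varepsilon/3$ on $K$. Then choose $l$ so that the error for $H_{l,c+\alpha(y)}$ is at most $\varepsilon/3$ on the compact set $H_{i,c}(K)$, for all $y\in Y$. The point

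$$\tilde h=H_{l,c+\alpha(y)}\big(H_{i,c}(h)\big)$$

is within $2\varepsilon/3$ of $h+y-\tilde y$, where

$$\tilde y=v(y)+cv_i-(c+\alpha(y))v_l\in V.$$

With $i$ and $l$ now fixed, $\tilde h$ and $\tilde y$ range over compact sets, and $\tilde y$ is continuous in $y$. By hypothesis, a program of length at most $N$ translates $\tilde h$ by $\tilde y$ with error at most $\varepsilon/3$. The composition of the three parts is the required program. ∎

A shorter construction is available under a rank condition of Kalman type. Define $a=Pq(e)$, and $Ah=2PB(e,h)$ for $h\in\mathcal E$. The condition is

$$\operatorname{span}\{a,Aa,\dots,A^{n-2}a\}=\mathcal E. \tag{11}$$

**Proposition 3.** *There is a subspace $V\subset\mathcal E$ with the following properties.*

*(a) The map $q$ sends $V+\mathbb Re$ into itself.*

*(b) For every compact $Y\subset V$ and every $\varepsilon>0$, some program over $Y$ of length at most $n(n-1)$ satisfies $\|\Psi_y(0)-y\|\le\varepsilon$ for all $y\in Y$.*

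*If (11) holds, we can take $V=\mathcal E$ and replace $n(n-1)$ by $2(n-1)$.*

*Proof.* The subspace $V_0=\{0\}$ is translatable in 0 steps. Suppose that $V_{j-1}$ has dimension $j-1$ and is translatable in $j(j-1)$ steps. If it does not contain $\mathcal R_j$, Lemma 3 gives a subspace $V_j$ of dimension $j$ that is translatable in $j(j+1)$ steps. Since $\dim\mathcal E=n-1$, we arrive at some $j\le n$ with $\mathcal R_j\subset V_{j-1}$. Then $V=V_{j-1}$ satisfies (b).

By Lemma 2, $\mathcal R\subset V$. The points $\Psi_y(0)$ belong to $\mathcal R$, so (b) shows that $V$ is the closure of $\mathcal R$. Hence $V$ is invariant under the maps (8). This means that $Pq(h+\kappa e)\in V$ for all $h\in V$ and $\kappa\in\mathbb R$, which is (a).

Now assume (11). For $V=\mathcal E$ property (a) is trivial. From $Pq(h+\kappa e)=\kappa^2a+\kappa Ah+Pq(h)$ we obtain

$$G_{-1,\,1/t,\,t}(h)=-(I-A)h+ta+\frac1tPq(h).$$

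For fixed $t>|c|$ we also have

$$G_{-1,\,(t+c)/\kappa^2,\,\kappa}(h)=-h+(t+c)a+O(1/\kappa)\qquad(\kappa\to\infty).$$

Apply these two maps in succession, choosing first $t$ and then $\kappa$ large. The resulting program of length 2 approximates the affine map $h\mapsto(I-A)h+ca$ as closely as we wish, uniformly for $(h,c)$ in a given compact set.

A composition of $n-1$ such affine maps sends $0$ to $\sum_{i=0}^{n-2}c_i(I-A)^ia$. By (11), the vectors $(I-A)^ia$ in this sum form a basis of $\mathcal E$. Taking for the $c_i$ the coordinates of $y$ in this basis proves (b) with length $2(n-1)$. ∎

## 5. Polynomial bounds on the number of steps

Fix $z^0\in\mathcal C$, and put $\mu_0=\mu(z^0)$, $w=w_{z^0}$ and $q=q_{z^0}$. Let $V$ be given by Proposition 3, and define

$$\mathcal A=V+\mathbb Re,\qquad \mathcal Z=z^0+w(\mathcal A).$$

We have $P\mathcal A=V$, and $B(\mathcal A,\mathcal A)\subset\mathcal A$ by polarization. The subspace $V$ may be smaller than $\mathcal E$, for instance when the problem has symmetries. The next lemma shows that the missing directions are not needed.

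**Lemma 4.** *The affine space $\mathcal Z$ has the following properties.*

*(i) If $z,z'\in\mathcal Z$, then $sx'+xs'\in\mathcal A$. In particular, $xs\in\mathcal A$.*

*(ii) Every step from a point of $\mathcal Z\cap\mathcal F^0$ ends in $\mathcal Z$.*

*(iii) $\overline{\mathcal C}\subset\mathcal Z$.*

*Proof.* For $z=z^0+w(d)$ and $z'=z^0+w(d')$ we have

$$sx'+xs'=2\mu_0e+d+d'+2B(d,d'),$$

which proves (i).

Let $z=z^0+w(d)\in\mathcal Z\cap\mathcal F^0$. If $\lceil u,v\rfloor=w(d')$, then $su+xv=d'+2B(d,d')$. This linear function of $d'$ is injective, by uniqueness in (3). It maps $\mathcal A$ into itself, and hence onto itself. Thus $w_z(\mathcal A)=w(\mathcal A)$. Since $\gamma\mu e-xs\in\mathcal A$ by (i), we obtain (ii).

Write $z_\tau=z^0+w(d(\tau))$, so that $d(\tau)+q(d(\tau))=(\tau-\mu_0)e$. The function $d(\tau)$ is real analytic on $(0,\infty)$, by the implicit function theorem and the nonsingularity of (3). Its Taylor coefficients at $\mu_0$ are

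$$d_0=0,\qquad d_1=e,\qquad d_i=-\sum_{j=1}^{i-1}B(d_j,d_{i-j})\quad(i\ge2).$$

They all belong to $\mathcal A$. The component of $d(\tau)$ orthogonal to $\mathcal A$ therefore vanishes near $\mu_0$, and so for all $\tau>0$. As $\mathcal Z$ is closed, (iii) follows. ∎

**Theorem 1.** *Let HLCP (1) be monotone. Let $z^0\in\mathcal C$ and $z'\in\overline{\mathcal C}$ satisfy $\mu(z')<\mu(z^0)$, and let $0<\eta<1$. Then there are $N\le n^2-n$, points $z^1,\dots,z^N\in\mathcal F^0$, and steps $(\gamma_k,\theta_k)$ leading from $z^k$ to $z^{k+1}$ for $k=0,\dots,N$, such that $z^{N+1}=z'$ and*

$$0<\gamma_k<1,\qquad\theta_k>0,\qquad\mu(z^{k+1})<\mu(z^k),\qquad\|z^k-z^0\|\le\eta\qquad(0\le k\le N),$$

$$|\theta_k-1|\le\eta\qquad(0\le k<N).$$

*If (1) is skew-symmetric, then $\theta_N\le1/(1-\gamma_N)$. If $q_{z^0}$ satisfies (11), we can take $N\le2n-2$.*

*Proof.* By Lemma 4, the vector $y^*=-P(s^0x'+x^0s')$ belongs to $V$. Let

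$$Y=\{y\in V:\ \|y-y^*\|\le1\}.$$

Proposition 3 gives a program over $Y$, of a length $N$ satisfying the stated bound, with $\|\Psi_y(0)-y\|\le1/2$. Its parameters $\lambda_k,\kappa_k$ are bounded above and bounded away from zero on $Y$.

**Realization of the program.** Given $y\in Y$ and $\rho>0$, put $\rho_0=\rho$ and take $N$ steps from $z^0$ with

$$\theta_k=1-\frac{\sigma_k\rho_k}{\lambda_k},\qquad\gamma_k=1-\frac{\rho_k\kappa_k}{\mu_k},\qquad\rho_{k+1}=\frac{\rho_k^2}{\lambda_k}, \tag{12}$$

where $\mu_k=\mu(z^k)$. Let $h^k=P(x^ks^k)/\rho_k$, so that $h^0=0$. Then

$$\gamma_k\mu_ke-x^ks^k=-\rho_k(h^k+\kappa_ke).$$

As long as $z^k\in\mathcal F^0$, formulas (4) and (5) give

$$z^{k+1}=z^k-\theta_k\rho_k\,w_{z^k}(h^k+\kappa_ke), \tag{13}$$

$$h^{k+1}=\sigma_kh^k+\theta_k^2\lambda_k\,Pq_{z^k}(h^k+\kappa_ke), \tag{14}$$

$$\mu_{k+1}=\mu_k-\theta_k\rho_k\kappa_k+\theta_k^2\rho_k^2\,e^Tq_{z^k}(h^k+\kappa_ke)/n. \tag{15}$$

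Let $\rho\downarrow0$. By (12), $\rho_k\to0$ for $k\le N$ and $\theta_k\to1$ for $k<N$, uniformly on $Y$. We claim that $z^k\to z^0$, and that $h^k$ tends to the image of $0$ under the first $k$ maps of the program, both uniformly on $Y$.

This is clear for $k=0$. If it holds for some $k<N$, then for small $\rho$ the point $z^k$ is in $\mathcal F^0$ and $h^k$ is uniformly bounded. So (13) gives $z^{k+1}\to z^0$. Since $q_{z^k}\to q$, comparison of (14) with (8) gives the assertion about $h^{k+1}$.

Consequently, for small $\rho$ and all $y\in Y$, the points $z^1,\dots,z^N$ are in $\mathcal F^0$, lie within $\eta$ of $z^0$, and depend continuously on $y$. Moreover $\mu_N>\mu(z')$, and for $k<N$ we have $0<\gamma_k<1$ and $|\theta_k-1|\le\eta$. The last term of (15) is $O(\rho_k^2)$, so $\mu_{k+1}<\mu_k$. By Lemma 4, all these points belong to $\mathcal Z$.

**The last step.** Define

$$F(y)=h^N+P(s^Nx'+x^Ns').$$

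This is a continuous function on $Y$, with values in $V$ by Lemma 4. As $\rho\downarrow0$ it converges uniformly to $\Psi_y(0)-y^*$. Fix $\rho$ so small that, in addition to the properties above,

$$\|F(y)-(y-y^*)\|\le1,\qquad y\in Y.$$

Then $y\mapsto y-F(y)$ maps $Y$ into itself. By Brouwer's theorem, $F(y)=0$ for some $y\in Y$. For this $y$, the point $z^N$ satisfies (7) with $\delta=\rho_N$. Lemma 1 provides the step from $z^N$ to $z'$, together with the bound in the skew-symmetric case. ∎

If $\eta$ is small, the points $z^0,\dots,z^N$ lie in any prescribed neighborhood of the central path, whether wide or small. Choosing for $z'$ a solution in $\overline{\mathcal C}$ gives the following result.

**Corollary 1.** *For every monotone HLCP, every $z^0\in\mathcal C$ and every $\beta\in(0,1)$, some sequence of at most $n^2-n+1$ steps with $0<\gamma_k<1$ leads from $z^0$ to an exact solution, with all other iterates in $\mathcal D(\beta)$.*

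We compare this with the lower bound of [2], which in our notation reads as follows. For every $\beta\in(0,1)$ and every integer $r\ge2$, there are a number $t>1$ and a strictly feasible primal-dual pair of linear programs with $n=5r-1$ that have this property: every polygonal line in $\mathcal D(\beta)$ joining a point with $\mu\ge t^2$ to a point with $\mu\le1$ has at least $2^{r-1}$ segments.

**Corollary 2.** *On these linear programs, consider the sequences of steps with $0<\gamma_k<1$ and $\theta_k>0$ that lead from $z_{t^2}$ to a solution and have all other iterates in $\mathcal D(\beta)$. If every step-length is at most 2, at least $2^{r-1}$ steps are needed. If the last step is exempt from this restriction, $n^2-n+1$ steps suffice.*

*Proof.* In the first case Proposition 1 shows that the polygonal line through the iterates lies in $\mathcal D(\beta)$, apart from its end point. Cut it at a point with $\mu=1$ and apply the result of [2]. The second assertion follows from Theorem 1. ∎

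In the same way, Proposition 2 with $\tau=t^2$ and $z'=z_1$ shows that the set of acceptable step-lengths of [13, Section 6] can be disconnected already for $m_c=1$.

We now examine condition (11). Suppose that $q(d)=\ell d^2$ componentwise, where $\ell\in\mathbb R^n$ has distinct components. Then $a=P\ell$ and $Ah=2P(\ell h)$. Since $P$ only subtracts a multiple of $e$, the vector $A^ia$ is a polynomial of degree exactly $i+1$ evaluated at $\ell$. The vectors $e,a,\dots,A^{n-2}a$ are therefore independent by Vandermonde's determinant, and (11) holds.

A standard monotone LCP with a given central point can be scaled so that $z^0=\lceil e,e\rfloor$ and $s-e=M(x-e)$, with $M+M^T$ positive semidefinite. The determinant of $(e,a,\dots,A^{n-2}a)$ is then a rational function of $M$. For diagonal $M$ we are in the case just considered, with $\ell_i=M_{ii}/(1+M_{ii})^2$, so this function is not identically zero. Hence (11) holds for almost every such $M$, and $2n-1$ steps suffice. Under (11) this order of growth cannot be improved.

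**Theorem 2.** *For every $n\ge2$ there are a monotone HLCP and a point $z^0\in\mathcal C$ satisfying (11) such that every sequence of steps from $z^0$ through $\mathcal F^0$ to a solution has at least $n/2$ steps, whatever real parameters are used.*

*Proof.* Let $c_1,\dots,c_n>1$ be algebraically independent over $\mathbb Q$, and consider the constraints

$$s-x=2\sqrt{c^2-e}.$$

The problem is monotone. In terms of $\xi=(x+s)/2$ we have $xs=\xi^2-c^2+e$, so $\xi^0=c$ defines a central point. At this point $q(d)=d^2/(4c^2)$, and (11) holds.

Suppose that $N$ steps reach a solution, and put $\tau_k=\gamma_k\mu(z^k)$. The field $\mathbb K$ generated over $\mathbb Q$ by the numbers $\theta_k,\tau_k$ has transcendence degree at most $2N$. By (3) and (4), $\xi_i^k=\varphi_k(c_i)$, where $\varphi_k\in\mathbb K(t)$ is given by

$$\varphi_0(t)=t,\qquad\varphi_{k+1}=\varphi_k+\theta_k\,\frac{\tau_k-(\varphi_k^2-t^2+1)}{2\varphi_k}.$$

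These functions are well defined and regular at every $c_i$, because $\xi^k>0$ for $k<N$.

The rational function $\varphi_N^2-t^2+1$ vanishes at every $c_i$. It is not identically zero, since $t^2-1$ is not a square in $\mathbb R(t)$. Thus every $c_i$ is algebraic over $\mathbb K$, and $n\le2N$. ∎

## 6. Arbitrary starting points

If the starting point is not central, we first approach the central path by Newton's method. The accuracy required depends on the data, but quadratic convergence makes this dependence mild.

We use the following case of quantifier elimination [5, Theorem 14.16]. Consider a prenex formula with one free variable and two blocks of quantifiers, of sizes $k_1$ and $k_2$. Suppose that its polynomials have degree at most 4 and integer coefficients of bit size at most $\ell$. Then it is equivalent over $\mathbb R$ to a quantifier-free formula whose polynomials have integer coefficients of bit size at most $\ell\,2^{O(k_1k_2)}$.

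**Theorem 3.** *Let HLCP (1) be monotone, with integer data of absolute value at most $2^L$, where $L\ge2$ is an integer. Let $z^0\in\mathcal D(\beta)$ satisfy $\mu(z^0)\le2^L$. Then some sequence of $O(n^4+\log L)$ steps with $0<\gamma_k\le1$ and $\theta_k>0$ has all its iterates in $\mathcal D(\beta)$ and ends at a point with $\mu\le2^{-L}$. Only the last step-length may exceed 2. The implied constant depends only on $\beta$.*

*Proof.* We may assume that $\mu(z^0)>2^{-L}$. Let $\tau$ be the largest integer power of 2 not exceeding $\mu(z^0)$, and put $\Delta(z)=\|xs/\tau-e\|$. Fix a rational $\beta'\in(\beta,1)$.

**The accuracy required.** Apply Theorem 1 to the starting point $z_\tau$ and the central point with gap $2^{-L-1}$. For small $\eta$ we obtain $N\le n^2$ steps with these properties:

- all centering parameters are in $(0,1)$;
- all step-lengths are positive, and all but the last are at most 2;
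- all iterates are in $\mathcal F^0$ and satisfy $xs>\beta'\mu(z)e$;
- the last iterate has $\mu<2^{-L}$.

Let $\mathcal G$ be the set of points of $\mathcal F^0$ from which some sequence of $N$ steps has these properties. Keeping the parameters fixed, we see by continuity that $\mathcal G$ contains a neighborhood of $z_\tau$ in $\mathcal F^0$. By (2) and the uniqueness of $z_\tau$, points of $\mathcal F^0$ with $\Delta(z)\to0$ converge to $z_\tau$. Hence

$$T=\{t\in(0,1]:\ \text{every } z\in\mathcal F^0\text{ with }\Delta(z)^2\le t^2\text{ belongs to }\mathcal G\}$$

is an interval with end points $0$ and $t^*>0$.

Expressing each step by (6), we can describe $T$ with $2n$ universally quantified variables followed by $O(nN)=O(n^3)$ existentially quantified ones. The polynomials have degree at most 4. After clearing denominators, their coefficients have bit size $O(L+\log n)$. So $T$ has a quantifier-free description with coefficients of bit size at most $\Lambda=L\,2^{O(n^4)}$.

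The boundary point $t^*$ is a root of a nonzero polynomial in this description. Cauchy's bound gives $t^*\ge1/(1+2^\Lambda)$, and therefore

$$\log_2\log_2(4/t^*)=O(n^4+\log L). \tag{16}$$

**Centering.** Let $z\in\mathcal D(\beta)$ have $\mu\ge\tau$, and write $\Delta=\Delta(z)$. Take a step with $\gamma=\tau/\mu$ and $0<\theta\le1$, and let $\lceil u,v\rfloor$ be its direction. Since $u^Tv\ge0$, we have the standard estimate

$$\|uv\|\le\frac12\Big(\big\|u\sqrt{s/x}\big\|^2+\big\|v\sqrt{x/s}\big\|^2\Big)\le\frac12\Big\|\frac{\tau e-xs}{\sqrt{xs}}\Big\|^2\le\frac{\tau\Delta^2}{2\beta}.$$

From (5) we obtain $\mu(z^+)\ge\tau$ and

$$x^+s^+-\beta\mu(z^+)e\ge\theta\tau\Big(1-\beta-\frac{\theta\Delta^2}{\beta}\Big)e,\qquad\Delta(z^+)\le(1-\theta)\Delta+\frac{\theta^2\Delta^2}{2\beta}.$$

If $\theta\Delta^2\le\beta(1-\beta)$, the products remain positive along the whole step, and $z^+\in\mathcal D(\beta)$.

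Initially $\Delta\le2n+\sqrt n\le3n$. With $\theta=\beta(1-\beta)/(9n^2)$, each step stays in $\mathcal D(\beta)$ and multiplies $\Delta$ by at most $1-\theta/2$. After $O(n^2\log(2n))$ steps we have $\Delta\le\beta(1-\beta)$.

From then on $\theta=1$ is admissible. The quantity $\Delta/(2\beta)$ is at most $1/2$, and each step replaces it by at most its square. After $i$ further steps, $\Delta\le2\cdot2^{-2^i}$. By (16), we reach $\Delta<t^*$ in a total of $O(n^4+\log L)$ steps. The current point is then in $\mathcal G$, and $N$ more steps complete the sequence. ∎

## 7. Conclusions

We have studied first order corrector steps under the convention, suggested by the line search of [13], that only the iterates have to lie in the wide neighborhood. For step-lengths up to 2 this convention makes no difference, and exponentially many steps may be needed. With one longer step, every monotone HLCP has a sequence of at most $n^2-n+1$ steps from any central point to an exact solution, whether or not it is degenerate. Among problems satisfying the rank condition (11), the worst-case length of a shortest such sequence lies between $n/2$ and $2n-1$.

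Without (11) our bounds leave a gap between $n/2$ and $n^2-n+1$. We do not know whether the term $\log L$ can be removed for arbitrary starting points, or whether a polynomial number of steps still suffices when the step-lengths are bounded by a polynomial in $n$. Our construction uses the end point, and it gives no rule for choosing the parameters without that information.
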